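\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}

\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newcommand{\Sch}{\mathfrak{S}}
\newcommand{\Lo}{\underline{\Lambda}}
\newcommand{\Up}{\overline{\Lambda}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{An Exact Pollaczek-Khinchine Formula for Peer-to-Peer Networks with Exponential Job Sizes and Server Lifetimes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the peer-to-peer (P2P) queue in which servers come and go as an $M/M/\infty$ process and jointly serve jobs of exponential size in order of arrival. For Poisson job arrivals, Zhang, Lee, Ye and Hu placed the mean queue length between two bounds whose ratio can be arbitrarily large. We determine the stationary distribution exactly, for all stable parameters and for renewal job arrivals. The number of jobs found on arrival and the sojourn time are each distributed as in a $GI/M/1$ queue whose service rate is drawn once from a discrete distribution. The possible rates are given by scalar equations. Their weights are increasing limits of explicit ratios of determinants, whose signs we establish with Schubert polynomials. For Poisson arrivals, the two known bounds become the outermost members of a nested sequence of bounds whose relative gap decays faster than exponentially, uniformly in the load. In that case we also obtain an exact P-K formula and closed-form bounds that strictly improve both known bounds.
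\end{abstract}

\section{Introduction}\label{intro}

\IEEEPARstart{T}{he} capacity of a peer-to-peer (P2P) system is supplied by peers that join and leave at random. A job therefore sees a service rate that changes while it waits, and consecutive jobs have dependent service times. The classical Pollaczek-Khinchine (P-K) formula does not apply to such a queue.

In the basic model, jobs arrive as a Poisson process of rate $\lambda_c$ and have exponential sizes. Servers arrive as a Poisson process of rate $\lambda_s$, stay for exponential times of mean $1/\mu_s$, and each contribute a service rate $\mu_c$. The mean service rate is $\bar\mu=\lambda_s\mu_c/\mu_s$. For $\lambda_c<\bar\mu$, the main theorem of Zhang, Lee, Ye and Hu \cite{ZLYH} states that the mean queue length $L$ satisfies
\begin{equation}\label{old}
L_1=\frac{\lambda_c}{\bar\mu-\lambda_c}\;\le\;L\;\le\;\Big(1+\frac{\mu_c}{\mu_s}\Big)\frac{\lambda_c}{\bar\mu-\lambda_c}=L_2 .
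\end{equation}
The ratio $\mu_c/\mu_s$ is the mean number of jobs that a server can complete during its stay, so the bounds are far apart when peers stay long. In this paper we close the gap by solving the model.

\subsection{Previous work}

Li, Chen, Chiu and Chen \cite{LCCC} introduced queues with randomly arriving and departing servers as models of P2P systems and studied their stability. As reported in \cite{ZLYH}, Li et al.\ later proposed (\ref{old}) on the basis of an unproved correlation property. Zhang et al.\ \cite{ZLYH} identified $L_1$ and $L_2$ with two limiting regimes. They passed from these limits to (\ref{old}) through a Taylor approximation of service-time moments and an analogy with the $M/G/1$ queue; we do not rely on that argument. They also derived a differential equation for the joint generating function, which they left unsolved, and proposed an interpolation between $L_1$ and $L_2$ that they tested by simulation. The lower bound is analogous to Ross's conjecture for randomly varying arrival rates, proved by Rolski \cite{Rolski}.

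Exact methods are available when the service rate takes finitely many values. Eisen and Tainiter \cite{ET} treated two states, and Perel and Yechiali \cite{PY} treated servers supplied by a finite-buffer queue. General finite environments are covered by the matrix-geometric method \cite{Neuts} and by spectral expansion \cite{MC}. When the rates are linear in the state of the environment, the spectral modes can be found explicitly from generating functions. This idea appears in the fluid models of Kosten \cite{Kosten} and of Anick, Mitra and Sondhi \cite{AMS}, and in the work of Adan and Resing \cite{AR} on Markov chains on a strip. We use it in Section \ref{model}. For the P2P queue, however, the coefficients of the modes must satisfy infinitely many boundary equations. It is not evident that these equations have a summable solution, or that the solution is positive.

Our tool for this problem is the theory of Schubert polynomials \cite{Mac,Man}. The fact that translation preserves Schubert positivity follows from a derivative formula of Hamaker, Pechenik, Speyer and Weigandt \cite{HPSW}. Exponentials of linear forms were expanded through Monk's rule by Postnikov and Stanley \cite{PS}. A related positivity theorem for polynomials times exponentials, under a hypothesis on the zeros of their Wronskian, is due to Karp, Mukhin and Tarasov \cite{KMT}.

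\subsection{Our approach and contribution}

We show that, after a change of variables, every minor of the matrix of the boundary equations is nonnegative. The solutions of the truncated equations are then positive and increase with the order of truncation. This gives both the exact solution and error bounds. Job sizes and server lifetimes are exponential throughout, and $\lambda_c<\bar\mu$. The results are as follows.

\begin{enumerate}
\item For renewal job arrivals, we find the joint stationary distribution of the numbers of jobs and servers at arrival epochs, and the distribution of the sojourn time (Theorem \ref{exact}). The queue length is a mixture of geometric distributions, and the sojourn time is a mixture of exponential distributions.

\item An explicit linear system of size $K$ gives upper and lower bounds on the mean and on every tail probability. For $K\ge\kappa$ their relative gap is at most $e^{-\kappa}(e\kappa/K)^K$, where $\kappa$ is smaller than the mean number of servers and does not depend on the job arrivals (Theorem \ref{nested}). For Poisson arrivals we obtain nested bounds that start at $L_1$ and $L_2$ and converge to $L$.

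\item For Poisson arrivals, we express $L-L_1$ exactly through a difference of two variances, and derive closed-form bounds strictly inside (\ref{old}) (Theorem \ref{pk}). We also extend (\ref{old}) from means to distributions.
\end{enumerate}

Section \ref{model} describes the model and its modes. Section \ref{main} proves the positivity lemma, the exact solution and the nested bounds. Section \ref{formula} gives the P-K formula and examines limiting cases, and Section \ref{conclusion} concludes.

\section{Markov Chain of the P2P Queue}\label{model}

\subsection{System description}

The number of servers $n_s(t)$ is an $M/M/\infty$ process with arrival rate $\lambda_s$ and individual departure rate $\mu_s$. While present, each server generates \emph{potential completions} according to its own Poisson process of rate $\mu_c$. A potential completion removes the oldest job, if there is one. By the memoryless property, this is the same as letting all servers work together on exponential jobs, first-come first-served.

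Jobs arrive as a renewal process independent of the servers and their potential completions. The interarrival time $A>0$ has finite mean $1/\lambda_c$ and transform $\hat A(\theta)=E[e^{-\theta A}]$. The model of \cite{ZLYH} is the case of exponential $A$. We use the following notation.
\begin{itemize}
\item $\rho_c=\lambda_c/\mu_c$, $\rho_s=\lambda_s/\mu_s$ and $\bar\mu=\rho_s\mu_c$. We always assume $\lambda_c<\bar\mu$.
\item $c=\mu_c/\mu_s$, $g=c/(1+c)$ and $\kappa=g^2\rho_s$.
\item $\pi_j=e^{-\rho_s}\rho_s^j/j!$ is the stationary distribution of $n_s(t)$. We write $E_j$ and $E_\pi$ for expectations when $n_s(0)=j$ and when $n_s(0)$ has distribution $\pi$.
\item $D(t)$ is the number of potential completions in $(0,t]$.
\item $N$ and $J$ are the numbers of jobs and servers found by an arriving job in steady state, and $T$ is the sojourn time of that job.
\item $L=E[N]$. Poisson arrivals see time averages, so in that case $L$ is the mean queue length in (\ref{old}).
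\end{itemize}

\subsection{Embedded Markov chain and its modes}

Let $t_m$ be the sum of the first $m$ interarrival times, and put
\[
W_m=m-D(t_m),\qquad J_m=n_s(t_m),\qquad m\ge0 .
\]
Then $(W_m,J_m)$ is a Markov chain, and $W_m/m\to1-\bar\mu/\lambda_c<0$ almost surely.

If one job finds $n$ jobs and $d$ potential completions occur before the next arrival, the next job finds $(n+1-d)^+$ jobs. By Loynes's construction \cite{Loynes}, $N$ is the supremum over $m\ge0$ of $m$ minus the number of potential completions in the preceding $m$ interarrival times. The stationary server process is reversible, and given its path the potential completions form a Poisson process. Reversing time therefore gives
\begin{equation}\label{loynes}
\Pr\{N\ge n,\ J=j\}=\pi_j\Pr\Big\{\sup_{m\ge0}W_m\ge n\ \Big|\ J_0=j\Big\}.
\end{equation}

For $0\le\sigma\le1$ and $k=0,1,\dots$, define
\[
\gamma(\sigma)=\frac{c(1-\sigma)}{1+c(1-\sigma)},\qquad
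\Theta_k(\sigma)=\lambda_s\gamma(\sigma)+k\big(\mu_s+\mu_c(1-\sigma)\big).
\]

\begin{lemma}\label{roots}
For each $k\ge0$, the equation $\sigma=\hat A(\Theta_k(\sigma))$ has exactly one root $\sigma_k$ in $(0,1)$, and $\sigma_0>\sigma_1>\cdots$.
\end{lemma}

\begin{IEEEproof}
The function $\Theta_k$ is concave, and $\hat A$ is convex and decreasing. Hence $h_k(\sigma)=\hat A(\Theta_k(\sigma))-\sigma$ is convex, and $h_k(0)>0$. For $k\ge1$ we have $h_k(1)<0$. For $k=0$ we have $h_0(1)=0$ and $h_0'(1-)=\bar\mu/\lambda_c-1>0$. In both cases $h_k$ is negative just to the left of $1$. It therefore has a unique zero $\sigma_k$ in $(0,1)$ and is positive to the left of it. Since $h_{k+1}(\sigma_k)<h_k(\sigma_k)=0$, we get $\sigma_{k+1}<\sigma_k$.
\end{IEEEproof}

Put
\begin{equation}\label{params}
\gamma_k=\gamma(\sigma_k),\qquad \theta_k=\Theta_k(\sigma_k),\qquad
x_k=\frac{\sigma_k}{1-\sigma_k},\qquad
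\nu_k=\frac{\theta_k}{1-\sigma_k}=\bar\mu(1-\gamma_k)+\frac{k\mu_c}{\gamma_k}.
\end{equation}
Then $0<\gamma_0<\gamma_1<\dots<g$, the $\theta_k$ increase, and the $x_k$ decrease. The equation in Lemma \ref{roots} reads $\sigma_k=\hat A(\nu_k(1-\sigma_k))$, which is the characteristic equation of a $GI/M/1$ queue with service rate $\nu_k$. In that queue an arrival finds at least $n$ jobs with probability $\sigma_k^n$, and its sojourn time is exponential with rate $\theta_k$.

For Poisson arrivals, $\theta_k=\lambda_c/x_k$ and $\nu_k=\lambda_c(1+1/x_k)$, and $x_k$ is the unique positive root of
\begin{equation}\label{cubic}
\frac{\lambda_c}{x}=\frac{\bar\mu}{1+c+x}+k\mu_s\,\frac{1+c+x}{1+x}.
\end{equation}
This is a cubic equation for $k\ge1$. For $k=0$ it gives
\begin{equation}\label{zero}
x_0=L_2,\qquad \gamma_0=g\,(1-\rho_c/\rho_s).
\end{equation}

Returning to renewal arrivals, define the $k$th mode $\phi_k$ by
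\begin{equation}\label{Phi}
\Phi_k(y)=e^{\rho_s(1-\gamma_k)(y-1)}\Big(1+\frac{y-1}{\gamma_k}\Big)^{k}=\sum_{j\ge0}\pi_j\phi_k(j)y^j .
\end{equation}

\begin{lemma}\label{modes}
We have $\sum_j\pi_j|\phi_k(j)|\le(2/\gamma_0)^k$. For $t\ge0$,
\begin{align}
\sum_j\pi_j\phi_k(j)E_j\big[\sigma_k^{D(t)}\big]&=e^{-\theta_kt},\label{left}\\
E_j\big[\sigma_k^{D(t)}\phi_k(n_s(t))\big]&=e^{-\theta_kt}\phi_k(j).\label{right}
\end{align}
\end{lemma}

\begin{IEEEproof}
Let $u=1-\gamma_k$. Then $\Phi_k(y)$ is a Poisson generating function multiplied by $(y-u)^k/\gamma_k^k$, which gives the first claim.

Let $\omega=\mu_s+\mu_c(1-\sigma_k)=\mu_s/u$ and $0\le y\le1$. A server present at time $0$ contributes to $E_j[\sigma_k^{D(t)}y^{n_s(t)}]$ the factor
\[
y_t=ye^{-\omega t}+\int_0^t\mu_se^{-\omega r}\,dr=u+(y-u)e^{-\omega t}.
\]
Later servers arrive as a Poisson process, so
\[
E_j\big[\sigma_k^{D(t)}y^{n_s(t)}\big]
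=y_t^{\,j}\exp\Big(-\lambda_s\int_0^t(1-y_r)\,dr\Big)
=y_t^{\,j}\,e^{-\lambda_s\gamma_kt+\rho_su(y-y_t)}.
\]
Multiply by $\pi_j\phi_k(j)$ and sum over $j$. Since $y_t-u=(y-u)e^{-\omega t}$ and $\theta_k=\lambda_s\gamma_k+k\omega$, the result is
\begin{equation}\label{gf}
\sum_j\pi_j\phi_k(j)E_j\big[\sigma_k^{D(t)}y^{n_s(t)}\big]=e^{-\theta_kt}\Phi_k(y).
\end{equation}
Setting $y=1$ gives (\ref{left}). The kernel
\[
M(j,i)=E_j\big[\sigma_k^{D(t)};\,n_s(t)=i\big]=E_j\big[e^{-\mu_c(1-\sigma_k)\int_0^tn_s(r)dr};\,n_s(t)=i\big]
\]
satisfies $\pi_jM(j,i)=\pi_iM(i,j)$ by reversibility. Comparing coefficients of $y^i$ in (\ref{gf}) now gives (\ref{right}).
\end{IEEEproof}

We seek $\Pr\{N\ge n\mid J=j\}$ in the form $\sum_kw_k\sigma_k^n\phi_k(j)$. At $n=0$ this must equal $1$ for every $j$, that is,
\begin{equation}\label{boundary}
\sum_{k\ge0}w_k\Phi_k(y)=e^{\rho_s(y-1)}.
\end{equation}
Put $\eta_k=1-\gamma_k/g$, so that $1>\eta_0>\eta_1>\dots>0$. Substituting $y=1+g(s-1)$ and dividing by $e^{\rho_sg(1-g)(s-1)}$ turns (\ref{boundary}) into the equivalent equation
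\begin{equation}\label{reduced}
\sum_{k\ge0}w_kG_k(s)=e^{\kappa(s-1)},\qquad
G_k(s)=e^{\kappa\eta_k(s-1)}\Big(\frac{s-\eta_k}{1-\eta_k}\Big)^k .
\end{equation}

\section{Total Positivity and Delay Bounds}\label{main}

In this section we solve (\ref{reduced}), show that the solution gives the stationary distribution, and deduce the nested bounds.

\subsection{A totally nonnegative matrix}

A matrix is \emph{totally nonnegative} if all its minors are nonnegative. We write $[t^m]f$ for the coefficient of $t^m$ in $f$, and $B_K$ for the submatrix of $B$ with indices $0,\dots,K-1$. Empty determinants equal $1$.

We first recall the facts about Schubert polynomials that we need; see \cite{Mac} or \cite[Ch.~2]{Man}. Let $s_i$ exchange the variables $\xi_i$ and $\xi_{i+1}$, and let $\partial_iP=(P-s_iP)/(\xi_i-\xi_{i+1})$. For a permutation $v$ of the positive integers that moves finitely many points, let $\partial_v=\partial_{i_1}\cdots\partial_{i_\ell}$, where $v=s_{i_1}\cdots s_{i_\ell}$ is a reduced word. Let $\Delta=\prod_{i<j\le n}(\xi_i-\xi_j)$.
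\begin{itemize}
\item[(S1)] The Schubert polynomials $\Sch_v$ form a basis of $\mathbb R[\xi_1,\xi_2,\dots]$ and have nonnegative coefficients. The coefficient of $\Sch_v$ in a polynomial $P$ is the constant term of $\partial_vP$.
\item[(S2)] $\partial_i\Sch_v=\Sch_{vs_i}$ if $v(i)>v(i+1)$, and $\partial_i\Sch_v=0$ otherwise.
\item[(S3)] The monomial $\xi_1^{m-1}\xi_2^{m-2}\cdots\xi_{m-1}$ is a Schubert polynomial. The $\Sch_v$ with $v$ in the symmetric group $S_m$ are obtained from it by applying operators $\partial_i$ with $i<m$. They form a basis of the span of the monomials that divide it.
\item[(S4)] (Monk's rule.) Each product $(\xi_1+\dots+\xi_i)\Sch_v$ is a sum of Schubert polynomials.
\item[(S5)] If $v(i)<v(i+1)$ for all $i\ne n$, then $\Sch_v$ is a Schur polynomial: $\Sch_v=\det[\xi_j^{m_i}]_{i,j\le n}/\Delta$ for some $m_1>\dots>m_n\ge0$.
\item[(S6)] For the order-reversing permutation $v_0\in S_n$, we have $\Delta\,\partial_{v_0}P=\sum_{v\in S_n}\operatorname{sgn}(v)\,vP$.
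\end{itemize}

\begin{lemma}\label{tn}
Let $0\le a_0\le a_1\le\cdots$ and $q_0\ge q_1\ge\dots\ge0$, and let $f_k(t)=(t+q_k)^ke^{a_kt}$. The matrix $B_{km}=[t^m]f_k$, $k,m\ge0$, is totally nonnegative, and $\det B_K\ge1$ for every $K$.
\end{lemma}

\begin{IEEEproof}
Let $\mathcal C$ be the set of nonnegative linear combinations of Schubert polynomials. By (S2), each $\partial_i$ maps $\mathcal C$ into itself.

\emph{1. Translation.} If $P\in\mathcal C$ and $q\ge0$, then $P(\xi_1+q,\xi_2+q,\dots)\in\mathcal C$ (see also \cite{HPSW}). Indeed, every $\partial_i$ commutes with this translation. By (S1), the coefficient of $\Sch_v$ in the translated polynomial is $(\partial_vP)(q,q,\dots)$. This is nonnegative because $\partial_vP\in\mathcal C$ has nonnegative coefficients.

\emph{2. Adding a variable.} Suppose that $P\in\mathcal C$ and that every monomial of $P$ divides $\xi_1^{m-1}\cdots\xi_{m-1}$. Then $\xi_1^mP(\xi_2,\xi_3,\dots)\in\mathcal C$. By (S1) and (S3), it is enough to check this for $P=\partial_{i_1}\cdots\partial_{i_\ell}(\xi_1^{m-1}\cdots\xi_{m-1})$. In that case
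\[
\xi_1^mP(\xi_2,\xi_3,\dots)=\partial_{i_1+1}\cdots\partial_{i_\ell+1}\big(\xi_1^m\xi_2^{m-1}\cdots\xi_m\big)\in\mathcal C .
\]

\emph{3. Products of shifted powers.} We claim that
\[
\prod_{i=1}^n(\xi_i+z_i)^{k_i}\in\mathcal C\qquad\text{if } k_1>\dots>k_n\ge0\ \text{ and }\ 0\le z_1\le\dots\le z_n .
\]
We use induction on $n$, starting from the empty product $1\in\mathcal C$. By the induction hypothesis, $P=\prod_{i=2}^n(\xi_{i-1}+z_i-z_1)^{k_i}$ lies in $\mathcal C$. Since $k_i\le k_1-(i-1)$, step 2 applies with $m=k_1$. Translating $\xi_1^{k_1}P(\xi_2,\xi_3,\dots)$ by $z_1$ proves the claim.

\emph{4. Minors.} Fix rows $k_1>\dots>k_n$. By step 3, $P_0=\prod_i(\xi_i+q_{k_i})^{k_i}\in\mathcal C$. Since $a_{k_1}\ge\dots\ge a_{k_n}\ge0$, the form $R=\sum_ia_{k_i}\xi_i$ is a nonnegative combination of the forms $\xi_1+\dots+\xi_i$. Hence $P_r=P_0R^r/r!\in\mathcal C$ for all $r\ge0$, by (S4).

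The polynomial $\partial_{v_0}P_r\in\mathcal C$ is symmetric in $\xi_1,\dots,\xi_n$ and involves no other variable. It is therefore annihilated by $\partial_i$ for all $i\ne n$. By (S2) and (S5), it is a nonnegative combination of Schur polynomials. Thus, for $m_1>\dots>m_n$, the coefficient of $\xi_1^{m_1}\cdots\xi_n^{m_n}$ in $\Delta\,\partial_{v_0}P_r$ is nonnegative.

As formal power series, $\prod_if_{k_i}(\xi_i)=\sum_rP_r$, and (S6) gives
\[
\det[f_{k_i}(\xi_j)]_{i,j\le n}=\sum_{r\ge0}\Delta\,\partial_{v_0}P_r .
\]
The coefficient of $\xi_1^{m_1}\cdots\xi_n^{m_n}$ on the left is $\det[B_{k_im_j}]$. Reversing both the rows and the columns does not change a determinant, so every minor of $B$ is nonnegative.

Moreover, each minor is at least the contribution of the term $r=0$, which is its value when all $a_k$ vanish. In that case $B_K$ is triangular with unit diagonal. Hence $\det B_K\ge1$.
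\end{IEEEproof}

\subsection{Solution of the boundary equations}

For $K\ge1$, consider the $K$ linear equations
\begin{equation}\label{truncated}
\sum_{k<K}w_k^{(K)}G_k(s)=e^{\kappa(s-1)}+O(s^K)\qquad(s\to0).
\end{equation}
Put
\[
B_{km}=[t^m]\,(t+\eta_k)^ke^{\kappa(\eta_0-\eta_k)t},\qquad b_m=\frac{\kappa^m(1-\eta_0)^m}{m!}.
\]
Multiplying (\ref{truncated}) by $e^{\kappa-\kappa\eta_0s}$ and setting $s=-t$ gives
\[
\sum_{k<K}(-1)^k\,\frac{e^{\kappa(1-\eta_k)}w_k^{(K)}}{(1-\eta_k)^k}\,B_{km}=(-1)^mb_m,\qquad 0\le m<K .
\]
Lemma \ref{tn} applies to $B$, so (\ref{truncated}) has the unique solution
\begin{equation}\label{weights}
w_k^{(K)}=e^{-\kappa(1-\eta_k)}(1-\eta_k)^k\sum_{m<K}b_m\frac{\det B_K^{(k,m)}}{\det B_K},
\end{equation}
where $B_K^{(k,m)}$ is $B_K$ with row $k$ and column $m$ deleted. We set $w_k^{(K)}=0$ for $k\ge K$, including when $K=0$, and define
\[
\delta_K=1-\sum_kw_k^{(K)} .
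\]

\begin{lemma}\label{wlemma}
Let $\kappa>0$ and $1>\eta_0\ge\eta_1\ge\dots\ge0$ be arbitrary.
\begin{enumerate}
\item[(a)] For $k<K$ we have $0<w_k^{(K)}\le w_k^{(K+1)}$. The ratio $w_k^{(K)}/w_k^{(K+1)}$ is nonincreasing in $k$ for $0\le k\le K$.
\item[(b)] For $K\ge1$ and $s\ge1$ we have $w_k^{(K)}\le s^{-k}e^{\kappa(s-1)}$ and $0<\delta_K\le s^{-K}e^{\kappa(s-1)}$.
\item[(c)] The limits $w_k=\lim_{K\to\infty}w_k^{(K)}$ are positive and sum to $1$. They satisfy (\ref{reduced}), with locally uniform convergence on $\mathbb C$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) Let $C^{(K)}_{mk}=(-1)^{k+m}(B_K^{-1})_{mk}$. The sum in (\ref{weights}) is $\tilde w_k^{(K)}=\sum_{m<K}b_mC^{(K)}_{mk}$. The factor in front of it is positive and does not depend on $K$, so it suffices to prove (a) for $\tilde w$, with $\tilde w_K^{(K)}=0$.

Fix $K\ge0$ and write $C=C^{(K+1)}$. By Jacobi's identity for the minors of an inverse, each minor of $C$ equals a complementary minor of $B_{K+1}$ divided by $\det B_{K+1}$. Thus $C$ is totally nonnegative, and $C_{KK}=\det B_K/\det B_{K+1}>0$. The block inverse formula gives
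\[
C^{(K)}_{mk}=C_{mk}-\frac{C_{mK}C_{Kk}}{C_{KK}},\qquad m,k<K,
\]
and the right side vanishes if $m=K$ or $k=K$. Multiplying by $b_m$ and summing over $m\le K$, we get
\begin{equation}\label{step}
\tilde w_k^{(K)}=\tilde w_k^{(K+1)}-\frac{\tilde w_K^{(K+1)}}{C_{KK}}\,C_{Kk},\qquad 0\le k\le K .
\end{equation}
Here $\tilde w_K^{(K+1)}\ge b_KC_{KK}>0$. So each weight is positive when it first appears, and by (\ref{step}) it never decreases afterwards.

For $k<l\le K$ and $m\le K$, total nonnegativity gives $C_{mk}C_{Kl}\ge C_{ml}C_{Kk}$. Summing against $b_m$ yields $\tilde w_k^{(K+1)}C_{Kl}\ge\tilde w_l^{(K+1)}C_{Kk}$. Hence $C_{Kk}/\tilde w_k^{(K+1)}$ is nondecreasing in $k$. Dividing (\ref{step}) by $\tilde w_k^{(K+1)}$ completes the proof of (a).

(b) Fix $K\ge1$. The remainder in (\ref{truncated}) is an entire function, so we may write
\begin{equation}\label{remainder}
e^{\kappa(s-1)}=\sum_{k<K}w_k^{(K)}G_k(s)+\sum_{l\ge K}d_ls^l .
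\end{equation}
Replace $\eta_l$ by $0$ for all $l\ge K$. The new sequence satisfies the hypothesis of the lemma, and its functions $G_l$ equal $s^l$ for $l\ge K$. For each $K'>K$, the vector $(w_0^{(K)},\dots,w_{K-1}^{(K)},d_K,\dots,d_{K'-1})$ solves the system (\ref{truncated}) of order $K'$ for the new sequence. By uniqueness and (a), every $d_l$ is positive.

Setting $s=1$ in (\ref{remainder}) gives $\delta_K=\sum_{l\ge K}d_l>0$. For $s\ge1$ we have $G_k(s)\ge s^k$, and therefore
\begin{equation}\label{chernoff}
\sum_{k<K}w_k^{(K)}s^k+\sum_{l\ge K}d_ls^l\le e^{\kappa(s-1)}.
\end{equation}
Both upper bounds in (b) follow.

(c) By (a) and (b), the limits exist, are positive, and decay faster than any geometric sequence. Let $r\ge1$ and $|s|\le r$. Then
\[
|G_k(s)|\le e^{\kappa r}\Big(\frac{r+1}{1-\eta_0}\Big)^k .
\]
So $\sum_kw_kG_k$ converges uniformly on this disc, and by dominated convergence it is the limit of the first sum in (\ref{remainder}). By (\ref{chernoff}) at the point $2r$, the second sum has modulus at most $2^{-K}e^{\kappa(2r-1)}$, which tends to $0$. This proves (\ref{reduced}). Setting $s=1$ gives $\sum_kw_k=1$.
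\end{IEEEproof}

\subsection{Stationary distribution}

From now on, $w_k$ denotes the limit of (\ref{weights}) for $\kappa=g^2\rho_s$ and $\eta_k=1-\gamma_k/g$.

\begin{theorem}\label{exact}
In the model of Section \ref{model}, with renewal arrivals and $\lambda_c<\bar\mu$,
\begin{equation}\label{joint}
\Pr\{N\ge n,\ J=j\}=\pi_j\sum_{k\ge0}w_k\sigma_k^n\phi_k(j),\qquad n,j\ge0 .
\end{equation}
Furthermore, for $n\ge0$ and $t\ge0$,
\begin{equation}\label{mixture}
\Pr\{N\ge n\}=\sum_kw_k\sigma_k^n,\qquad
\Pr\{T>t\}=\sum_kw_ke^{-\theta_kt},\qquad
L=\sum_kw_kx_k .
\end{equation}
Thus $N$ and $T$ are each distributed as in a $GI/M/1$ queue whose service rate $\nu$ is drawn once, with $\Pr\{\nu=\nu_k\}=w_k>0$. This rate has mean $E[\nu]=\bar\mu$.
\end{theorem}

\begin{IEEEproof}
Let $H(n,j)=\sum_kw_k\sigma_k^n\phi_k(j)$ and $\psi(j)=\sum_kw_k|\phi_k(j)|$. By Lemmas \ref{modes} and \ref{wlemma}, $\sum_j\pi_j\psi(j)<\infty$, which justifies the interchanges of sums and expectations below. For $n\ge0$ we have $|H(n,j)|\le\sigma_0^n\psi(j)$. By Lemma \ref{wlemma}(c), equation (\ref{boundary}) holds locally uniformly, so $H(0,j)=1$.

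Averaging (\ref{right}) over the interarrival time gives
\[
E_j\big[\sigma_k^{-W_1}\phi_k(J_1)\big]=\sigma_k^{-1}\hat A(\theta_k)\phi_k(j)=\phi_k(j).
\]
For $n\ge1$ we have $n-W_1\ge0$, and hence $H(n,j)=E_j[H(n-W_1,J_1)]$.

Fix $n\ge1$ and let $\tau=\inf\{m:W_m=n\}$. The increments of $W$ are integers not exceeding $1$, so $\{\tau<\infty\}=\{\sup_mW_m\ge n\}$. Iterating the last identity and using $H(0,\cdot)=1$, we obtain
\[
H(n,j)=\Pr\{\tau\le m\mid J_0=j\}+E_j\big[H(n-W_m,J_m);\,\tau>m\big].
\]
The last term has modulus at most
\[
\pi_j^{-1}E_\pi\big[\sigma_0^{(n-W_m)^+}\psi(J_m)\big].
\]
Under the stationary start every $J_m$ has distribution $\pi$, so the variables $\psi(J_m)$ are uniformly integrable. The other factor is at most $1$ and tends to $0$ almost surely, because $W_m\to-\infty$. The expectation therefore tends to $0$. Hence $H(n,j)=\Pr\{\tau<\infty\mid J_0=j\}$, and (\ref{loynes}) gives (\ref{joint}).

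Summing over $j$ and using $\Phi_k(1)=1$ gives the distribution of $N$. Summing that over $n\ge1$ gives $L$.

A job arriving at time $0$ is still present at time $t$ exactly when $D(t)\le N$. Given $J$, the variables $D(t)$ and $N$ are independent. By (\ref{joint}) and (\ref{left}),
\[
\Pr\{T>t\}=\sum_j\pi_jE_j\big[H(D(t),j)\big]=\sum_kw_ke^{-\theta_kt}.
\]
Finally, (\ref{params}) and (\ref{Phi}) show that $\nu_k=\mu_c\Phi_k'(1)$. Differentiating (\ref{boundary}) at $y=1$ gives $E[\nu]=\mu_c\rho_s=\bar\mu$.
\end{IEEEproof}

For Poisson arrivals, Theorem \ref{exact} gives the generating function sought in \cite[eq.~(4)]{ZLYH}:
\[
F(z_1,z_2)=E\big[z_1^Nz_2^J\big]=\sum_{k\ge0}w_k\frac{1-\sigma_k}{1-\sigma_kz_1}\,\Phi_k(z_2).
\]

\subsection{Delay bounds}

The next theorem shows that the finite systems (\ref{truncated}) bound the exact solution from both sides.

\begin{theorem}\label{nested}
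Assume the setting of Theorem \ref{exact}.
\begin{enumerate}
\item[(a)] For every $K\ge1$ and every sequence $h_0\ge h_1\ge\dots\ge0$,
\begin{equation}\label{sandwich}
\sum_{k<K}w_k^{(K)}h_k\;\le\;\sum_{k\ge0}w_kh_k\;\le\;\frac1{1-\delta_K}\sum_{k<K}w_k^{(K)}h_k .
\end{equation}
The left side is nondecreasing in $K$, the right side is nonincreasing in $K$, and
\begin{equation}\label{rate}
\delta_K\le e^{-\kappa}(e\kappa/K)^K\qquad\text{for }K\ge\kappa .
\end{equation}
The choices $h_k=x_k$, $h_k=\sigma_k^n$ and $h_k=e^{-\theta_kt}$ bound $L$, $\Pr\{N\ge n\}$ and $\Pr\{T>t\}$.

\item[(b)] For Poisson arrivals, define
\begin{align*}
\textbf{Lower bounds:}\quad&\Lo_K=\sum_{k<K}w_k^{(K)}x_k+\frac{\delta_K^2}{1/L_1-\sum_{k<K}w_k^{(K)}/x_k},&&K\ge0,\\
\textbf{Upper bounds:}\quad&\Up_K=\frac1{1-\delta_K}\sum_{k<K}w_k^{(K)}x_k,&&K\ge1 .
\end{align*}
Then
\begin{equation}\label{chain}
L_1=\Lo_0\le\Lo_1\le\Lo_2\le\dots\le L\le\dots\le\Up_3\le\Up_2\le\Up_1=L_2,
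\end{equation}
and $\Up_K-\Lo_K\le\delta_K\Up_K$ for $K\ge1$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(a) The lower bound and its monotonicity follow from Lemma \ref{wlemma}(a).

For the upper bound, consider the probability distribution $w_k^{(K+1)}/(1-\delta_{K+1})$ on $\{0,\dots,K\}$, and let $r_k=w_k^{(K)}/w_k^{(K+1)}$. Both $r_k$ and $h_k$ are nonincreasing, so Chebyshev's sum inequality gives $E[rh]\ge E[r]E[h]$. Written out, this is
\[
\frac{\sum_kw_k^{(K)}h_k}{1-\delta_K}\ge\frac{\sum_kw_k^{(K+1)}h_k}{1-\delta_{K+1}}.
\]
By monotone convergence, these ratios tend to $\sum_kw_kh_k$. This proves (\ref{sandwich}). Taking $s=K/\kappa$ in Lemma \ref{wlemma}(b) gives (\ref{rate}).

(b) The upper half of (\ref{chain}) follows from (a) and $\Up_1=x_0=L_2$. Since $\nu_k=\lambda_c(1+1/x_k)$, the identity $E[\nu]=\bar\mu$ says that $\sum_kw_k/x_k=1/L_1$. The denominator in $\Lo_K$ is thus $\sum_k(w_k-w_k^{(K)})/x_k>0$. Also $\delta_K=\sum_k(w_k-w_k^{(K)})$. Minimizing a quadratic in $z$ therefore gives
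\[
L-\Lo_K=\min_{z\in\mathbb R}\ \sum_k\big(w_k-w_k^{(K)}\big)\frac{(x_k-z)^2}{x_k}.
\]
Every term on the right is nonnegative and nonincreasing in $K$, and $\Lo_0=L_1$ because $\delta_0=1$. This proves the lower half of (\ref{chain}). The last claim follows from $\Lo_K\ge\sum_kw_k^{(K)}x_k=(1-\delta_K)\Up_K$.
\end{IEEEproof}

The right side of (\ref{rate}) depends only on $K$ and $\kappa$. The guaranteed relative accuracy is therefore the same at every stable load, for every interarrival distribution, and at every point of the tails.

\section{An Exact P-K Formula of Mean Queue Length}\label{formula}

Throughout this section, job arrivals are Poisson. Following \cite{ZLYH}, we write
\[
L=(1+c\alpha)L_1,
\]
so that (\ref{old}) is the statement $0\le\alpha\le1$. Let $\mu=\mu_cJ$ be the stationary instantaneous service rate, whose variance is $\Var[\mu]=\mu_c^2\rho_s$.

\subsection{Mean queue length formula}

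The rates $\mu$ and $\nu$ have the same mean. The excess of $L$ over the $M/M/1$ value $L_1$ is determined by the difference of their variances.

\begin{theorem}\label{pk}
In the model of Section \ref{model}, with Poisson arrivals and $\lambda_c<\bar\mu$,
\begin{equation}\label{PK}
L=\frac{\lambda_c}{\bar\mu-\lambda_c}+\frac{\Var[\mu]-\Var[\nu]}{\mu_s(\bar\mu-\lambda_c)} .
\end{equation}
Put $\epsilon=\rho_s-\rho_c$, $p=e^{-g^2\epsilon}$ and $\beta=\rho_s+\rho_c+g\epsilon^2$. Then
\begin{equation}\label{closed}
0<\frac{cp}{1+c-p}\;\le\;\alpha\;\le\;\frac{2\rho_s}{\beta+\sqrt{\beta^2-4\rho_s\rho_c}}<\frac{\rho_s}{\rho_s+g\epsilon^2}<1 .
\end{equation}
Moreover, for $n\ge1$ and $t>0$,
\begin{equation}\label{stoch}
\Big(\frac{L_1}{1+L_1}\Big)^n<\Pr\{N\ge n\}<\Big(\frac{L_2}{1+L_2}\Big)^n,\qquad
e^{-\lambda_ct/L_1}<\Pr\{T>t\}<e^{-\lambda_ct/L_2}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
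In this proof, expectations are taken over an index $k$ with distribution $(w_k)$. All quantities below grow at most polynomially in $k$, so their expectations are finite.

\emph{1. The formula.} Let $Y_k=(\nu_k-\bar\mu)/\mu_c$, so that $E[Y_k]=0$. By (\ref{params}) and $\nu_k=\lambda_c(1+1/x_k)$,
\[
Y_k=\frac k{\gamma_k}-\rho_s\gamma_k=\frac{\rho_c}{x_k}-\epsilon,\qquad \frac1{\gamma_k}=\frac{1+c+x_k}{c}.
\]
From (\ref{Phi}), $\Phi_k''(1)=(\rho_s+Y_k)^2-k/\gamma_k^2$. Differentiating (\ref{boundary}) twice at $y=1$ gives $E[\Phi_k''(1)]=\rho_s^2$. Since $L_1=\rho_c/\epsilon$, it follows that
\begin{equation}\label{variance}
E[Y_k^2]=E\Big[\frac k{\gamma_k^2}\Big]=\rho_s+E\Big[\frac{Y_k}{\gamma_k}\Big]
=\rho_s+\frac{\rho_c-\epsilon L}{c}=\rho_s-\alpha\rho_c .
\end{equation}
Hence $\Var[\mu]-\Var[\nu]=\alpha\mu_c\lambda_c$, which is (\ref{PK}).

\emph{2. Lower bound.} By (\ref{zero}) and (\ref{weights}), $w_0^{(1)}=e^{-\kappa(1-\eta_0)}=p$. Theorem \ref{nested} gives
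\[
L\ge\Lo_1=pL_2+\frac{(1-p)^2}{1/L_1-p/L_2}=\Big(1+\frac{c^2p}{1+c-p}\Big)L_1 .
\]

\emph{3. Upper bound.} Let $Z_k=\rho_c/x_k=Y_k+\epsilon$. Then $Z_k\ge Z_0=(1-g)\epsilon>0$, and the Cauchy-Schwarz inequality gives
\[
\big(E[Z_k-Z_0]\big)^2\le E\big[(Z_k-Z_0)Z_k\big]\;E\big[(Z_k-Z_0)/Z_k\big].
\]
The three expectations are, in order, $g\epsilon$, $E[Y_k^2]+g\epsilon^2$, and $1-L/L_2=g(1-\alpha)$. By (\ref{variance}), the inequality becomes $Q(\alpha)\ge0$, where
\[
Q(z)=(1-z)(\rho_s-z\rho_c)-g\epsilon^2z=\rho_cz^2-\beta z+\rho_s .
\]
Since $\alpha\le1$ and $Q(1)<0$, the number $\alpha$ is at most the smaller root of $Q$, which is $2\rho_s/(\beta+\sqrt{\beta^2-4\rho_s\rho_c})$. At $z=\rho_s/(\rho_s+g\epsilon^2)$ we have $Q(z)=-z(1-z)\rho_c<0$, so this point exceeds the smaller root.

\emph{4. Distributions.} We have $\sigma_k^n=(\lambda_c/\nu_k)^n$ and $e^{-\theta_kt}=e^{-(\nu_k-\lambda_c)t}$. Both are strictly convex and strictly decreasing functions of $\nu_k$. The rate $\nu$ is not constant, has mean $\bar\mu=\lambda_c(1+1/L_1)$, and has smallest value $\nu_0=\lambda_c(1+1/L_2)$. Applied to (\ref{mixture}), Jensen's inequality gives the lower bounds in (\ref{stoch}), and $\nu\ge\nu_0$ gives the upper bounds.
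\end{IEEEproof}

As an illustration, take $\mu_c=50$, $\mu_s=5$, $\lambda_s=10$ and $\lambda_c=50$, which lie in the range simulated in \cite{ZLYH}. Here (\ref{old}) gives $1\le L\le11$, whereas (\ref{closed}) gives $5.14<L<7.06$.

\subsection{Limiting cases}

The lower bound in (\ref{closed}) implies $1-\alpha\le(1+c)(1-p)/(1+c-p)\le(1-p)/g\le g\epsilon$. Together with the upper bound, this gives
\begin{equation}\label{limits}
1-\frac{\bar\mu-\lambda_c}{\mu_c+\mu_s}=1-g\epsilon\;\le\;\alpha\;\le\;\frac{\rho_s}{g\epsilon^2}=\frac{(\mu_c+\mu_s)\,\bar\mu}{(\bar\mu-\lambda_c)^2}.
\end{equation}
The first three cases below were identified in \cite{ZLYH}. Inequality (\ref{limits}) proves them with explicit rates.

\begin{enumerate}
\item \emph{Many slow servers.} If $\mu_c\to0$ with $c$, $\lambda_s$ and $\lambda_c$ fixed, then $L-L_1=O(\mu_c)$.

\item \emph{Rare fast servers.} If $\mu_c\to\infty$ with the same quantities fixed, then $L_2-L=O(1/\mu_c)$.

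\item \emph{Heavy traffic.} If $\lambda_c\uparrow\bar\mu$ with the other rates fixed, then $\alpha\to1$. In fact $L_2-L=c(1-\alpha)L_1\le g\lambda_c/\mu_s$ stays bounded, although $L\to\infty$.

\item \emph{Speed of server turnover.} Fix $\rho_c$ and $\rho_s$. Then $\alpha\to1$ as $c\to0$, while (\ref{closed}) gives $\limsup\alpha\le\rho_s/(\rho_s+\epsilon^2)<1$ as $c\to\infty$. So $\alpha$ is not a function of $\rho_c$ and $\rho_s$ alone. In particular, the estimate $\hat\alpha=\Pr\{J\le\rho_c\}/\Pr\{J\le\rho_s\}$ of \cite{ZLYH} cannot be exact in general.
\end{enumerate}

\section{Conclusion}\label{conclusion}

For the stable P2P queue with exponential job sizes, $M/M/\infty$ servers and renewal job arrivals, the queue length at arrivals and the sojourn time are mixtures of their $GI/M/1$ counterparts. The weights are obtained as limits and not in elementary closed form, but every finite stage is explicit and gives bounds on both sides. For Poisson arrivals, these bounds begin with those of \cite{ZLYH} and converge to the mean queue length faster than exponentially.

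Lemma \ref{wlemma} uses only the ordering of the roots $\sigma_k$, which is why the interarrival distribution can be arbitrary. Lemma \ref{modes}, in contrast, needs exponential job sizes and server lifetimes. We leave open whether a mixture representation holds for other distributions of these quantities.

\begin{thebibliography}{99}

\bibitem{ZLYH} J. Zhang, T. T. Lee, T. Ye, and W. Hu, ``On Pollaczek-Khinchine formula for peer-to-peer networks,'' arXiv:1605.08146, 2016.

\bibitem{LCCC} T. Li, M. Chen, D.-M. Chiu, and M. Chen, ``Queuing models for peer-to-peer systems,'' in \emph{Proc. 8th Int. Workshop on Peer-to-Peer Systems (IPTPS)}, 2009.

\bibitem{Rolski} T. Rolski, ``Queues with non-stationary input stream: Ross's conjecture,'' \emph{Adv. Appl. Probab.}, vol. 13, 1981.

\bibitem{ET} M. Eisen and M. Tainiter, ``Stochastic variations in queuing processes,'' \emph{Oper. Res.}, vol. 11, 1963.

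\bibitem{PY} E. Perel and U. Yechiali, ``Queues where customers of one queue act as servers of the other queue,'' \emph{Queueing Syst.}, vol. 60, pp. 271--288, 2008.

\bibitem{Neuts} M. F. Neuts, \emph{Matrix-Geometric Solutions in Stochastic Models}. Johns Hopkins Univ. Press, 1981.

\bibitem{MC} I. Mitrani and R. Chakka, ``Spectral expansion solution for a class of Markov models: Application and comparison with the matrix-geometric method,'' \emph{Perform. Eval.}, vol. 23, 1995.

\bibitem{Kosten} L. Kosten, ``Stochastic theory of a multi-entry buffer (I),'' \emph{Delft Progress Report}, vol. 1, 1974.

\bibitem{AMS} D. Anick, D. Mitra, and M. M. Sondhi, ``Stochastic theory of a data-handling system with multiple sources,'' \emph{Bell Syst. Tech. J.}, vol. 61, 1982.

\bibitem{AR} I. Adan and J. Resing, ``A class of Markov processes on a semi-infinite strip,'' in \emph{Numerical Solution of Markov Chains}, 1999.

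\bibitem{Mac} I. G. Macdonald, \emph{Notes on Schubert Polynomials}. Publications du LACIM, vol. 6, Universit\'e du Qu\'ebec \`a Montr\'eal, 1991.

\bibitem{Man} L. Manivel, \emph{Symmetric Functions, Schubert Polynomials and Degeneracy Loci}. SMF/AMS Texts and Monographs, vol. 6, 2001.

\bibitem{HPSW} Z. Hamaker, O. Pechenik, D. E. Speyer, and A. Weigandt, ``Derivatives of Schubert polynomials and proof of a determinant conjecture of Stanley,'' arXiv:1812.00321, 2018.

\bibitem{PS} A. Postnikov and R. P. Stanley, ``Chains in the Bruhat order,'' \emph{J. Algebraic Combin.}, vol. 29, 2009.

\bibitem{KMT} S. N. Karp, E. Mukhin, and V. Tarasov, ``Positivity and universal Pl\"ucker coordinates for spaces of quasi-exponentials,'' arXiv:2405.20229, 2024.

\bibitem{Loynes} R. M. Loynes, ``The stability of a queue with non-independent inter-arrival and service times,'' \emph{Proc. Cambridge Philos. Soc.}, vol. 58, 1962.

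\end{thebibliography}

\end{document}
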